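# The exact cost of a high breakdown point for single-integral, non-kernel divergence estimators in the normal model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jana and Basu showed that, under mild conditions, the single-integral, non-kernel divergences are the Bregman divergences. We determine how much contamination this class can tolerate, and at what cost, when the mean and covariance of a $d$-variate normal distribution are estimated by global minimization. The density power divergences tolerate at most a fraction $\beta_d<2/(ed)$. We construct a Bregman divergence whose estimator has breakdown point 1/2 in every dimension. In any given dimension it can be tuned to have efficiency arbitrarily close to one over the whole model. We then prove a lower bound for all strictly convex, continuously differentiable generators with a finite objective function. For a contamination fraction $\varepsilon\in(\beta_d,1/2)$, the maximum bias at true scale $\sigma$ must exceed, for some arbitrarily large $\sigma$, every fractional iterate of the exponential function of order less than $\log(1-2\varepsilon)/\log(1-\varepsilon)-2$. Our construction, tuned to $\varepsilon$, attains this order.**

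***Index Terms*—Bregman divergence, Breakdown point, Maximum bias, Non-kernel divergence, Fractional iteration.**

## I. Introduction

Since the work of Beran (1977), robustness has been a principal reason for estimating a parameter by minimizing a divergence. For example, the minimum Hellinger distance estimator of multivariate location and covariance has, under suitable conditions, a breakdown point of at least 1/4 in every dimension (Tamura and Boos, 1986). It requires a kernel density estimate, however. Jana and Basu (2019) studied the single-integral divergences that avoid this step because the data enter only through a sample mean. They proved that, under mild conditions, these are the Bregman divergences

$$D_B(G,F)=\int\big[B(g)-B(f)-(g-f)B'(f)\big]dx \tag{1}$$

with $B$ strictly convex. Given a distribution $P$, empirical or otherwise, the associated estimator minimizes

$$H(P,\theta)=-\int B'(f_\theta)\,dP+\int\big[f_\theta B'(f_\theta)-B(f_\theta)\big]dx. \tag{2}$$

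They concluded that attention may be confined to this class, and asked in their Remark 5 how the choice of $B$ affects inference. Their characterization allows a precise version of this question: how robust can the best member of the whole class be?

The available answers concern particular families. For the density power divergence (DPD), where $B'(t)$ is proportional to $t^\alpha$, Basu et al. (1998) found the breakdown point $\alpha(1+\alpha)^{-3/2}$ in the univariate normal location-scale model. Roy et al. (2023) obtained the dimension-free lower bound $\alpha/(1+\alpha)$ for $\alpha\le1$. They assume, among other things, that the model densities and the contaminating densities are bounded in $L^{1+\alpha}$. This excludes both the unrestricted normal family and arbitrarily concentrated outliers. Roy et al. (2026) optimize variance subject to a breakdown constraint within the generalized alpha-beta family. Other generators have been proposed by Mukherjee et al. (2018) and Purkayastha and Basu (2020).

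These two proposals, like the DPD, have a finite slope $B'(0+)$. We shall see that no generator of this kind can tolerate, throughout the $d$-variate normal model, a contamination fraction greater than

$$\beta_d=\max_{\alpha\ge0}\frac{\alpha}{(1+\alpha)^{1+d/2}}=\frac2d\Big(1+\frac2d\Big)^{-1-d/2}<\frac2{ed}. \tag{3}$$

Thus $\beta_1\approx0.385$, $\beta_2=0.25$ and $\beta_{10}\approx0.067$.

Our subject is what happens above $\beta_d$. Theorem 1 gives a generator with breakdown point 1/2 in every dimension. Its slope tends to $-\infty$ at zero, but more slowly than any iterated logarithm. Theorem 2 shows that such a slope is necessary, and that it forces a very large bias. Theorem 3 combines the two. For $\beta_d<\varepsilon<1/2$, the slowest possible growth of the maximum bias in the true scale $\sigma$ is that of the exponential function iterated

$$\eta^*(\varepsilon)=\frac{\log(1-2\varepsilon)}{\log(1-\varepsilon)}-2 \tag{4}$$

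times, in the upper-limit sense defined in Section III. For instance, with 10% contamination and $d\ge7$, no estimator in the class has a maximum bias bounded by a polynomial in $\sigma$.

The closest idea in earlier work is due to Huber (1984). He showed that an unbounded but slowly growing loss gives breakdown point 1/2 for location at a fixed scale, and Mizera and Müller (1999) developed this for regression. In (2) the scale is free, and the same function $B$ determines both the loss and the term that controls the scale. High breakdown estimators outside the form (2) are well known; see Rousseeuw (1985), Davies (1987) and, for penalized M-estimators, Tyler and Yi (2020).

## II. General form of the objective function and the maximum bias

Let $F_\theta=N_d(\mu,\Sigma)$, where $\theta=(\mu,\Sigma)$ and $\Sigma$ is positive definite. Write

$$-\log f_\theta(x)=s_\theta+\tfrac12r_\theta(x)^2,\qquad s_\theta=\tfrac12\log\det(2\pi\Sigma),$$

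where $r_\theta(x)=|\Sigma^{-1/2}(x-\mu)|$. Using operator norms, define the size of a parameter by

$$\|\theta\|=\max\big\{|\mu|,\ \|\Sigma^{1/2}\|,\ \|\Sigma^{-1/2}\|\big\}.$$

The sets $\{\|\theta\|\le M\}$ are compact, and $-d\log\|\theta\|\le s_\theta\le d+d\log\|\theta\|$.

By a *generator* we mean a strictly convex, continuously differentiable $B$ on $(0,\infty)$ for which the last integral in (2) converges for all $\theta$. Put

$$\ell(s)=-B'(e^{-s}),\qquad L_\theta(x)=\ell(-\log f_\theta(x)).$$

The function $\ell$ is continuous and strictly increasing. Adding a constant to it does not change the estimator.

Let $W$ be a Gamma$(d/2)$ variable, which is the law of $r_\theta(X)^2/2$ under $F_\theta$. Let $U$ be the sum of $W$ and an independent standard exponential variable. The density of $U$ is

$$k(t)=\frac{t_+^{d/2}e^{-t}}{\Gamma(d/2+1)}=\Pr(W<t\le U).$$

The function $V(t)=tB'(t)-B(t)$ satisfies $dV=t\,dB'$, and integrability of $V(f_\theta)$ forces $V(0+)=0$. The set $\{f_\theta>e^{-t}\}$ has volume $e^tk(t-s_\theta)$. Tonelli's theorem therefore gives

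$$H(P,\theta)=\int L_\theta\,dP+c(s_\theta), \tag{5}$$

$$c(s)=\int k(t-s)\,d\ell(t)=E\big[\ell(s+U)-\ell(s+W)\big]\ge0. \tag{6}$$

Since $L_\theta\ge\ell(s_\theta)$, the expression (5) is defined in $(-\infty,\infty]$ for every $P$. The function $\bar\ell(s)=E\ell(s+U)$ is finite, because $\Pr(U\ge t)/k(t)$ is bounded for $t\ge1$. Nonnegativity of (1) yields

$$H(F_{\theta_0},\theta)\ge H(F_{\theta_0},\theta_0)=\bar\ell(s_{\theta_0})\ge\ell(s_{\theta_0}). \tag{7}$$

For $0<\varepsilon<1$ and $\sigma\ge1$, consider all distributions

$$P=(1-\varepsilon)F_{\theta_0}+\varepsilon Q,\qquad\|\theta_0\|\le\sigma,$$

where $Q$ is any compactly supported distribution. The *maximum bias* $M_B(\varepsilon,\sigma)$ is the smallest $M\ge\sigma$ such that, for each such $P$, the function $H(P,\cdot)$ attains its minimum and every minimizer has size at most $M$. It is infinite if there is no such $M$. Following the idea of Hampel (1971), the *breakdown point* of $B$ is the supremum of those $\varepsilon$ for which $M_B(\varepsilon,\sigma)$ is finite for every $\sigma$.

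*Remark 1.* Compact support of $Q$ serves only to keep $\int L_\theta\,dQ$ finite, and no common bound is placed on the supports. Our lower bounds use only $F_{\theta_0}=N_d(0,\sigma^2I_d)$ and point masses $Q$.

## III. Super-logarithmic divergence

Define the super-logarithm $S:\mathbb R\to(0,\infty)$ by

$$S(s)=e^s\quad(s\le0),\qquad S(s)=1+S(\log s)\quad(s>0).$$

On $[0,\infty)$ this is, up to an additive constant, the generalized logarithm of Clenshaw and Olver (1984). It is an increasing bijection and solves Abel's equation $S(e^s)=S(s)+1$. As in Kneser (1950), such a solution defines fractional iterates of the exponential function,

$$\exp^{[\eta]}(s)=S^{-1}(S(s)+\eta),\qquad\eta\ge0.$$

For instance, $\exp^{[1/2]}$ composed with itself is $\exp$. The *order* of the maximum bias is

$$\eta_B(\varepsilon)=\limsup_{\sigma\to\infty}\big[S(M_B(\varepsilon,\sigma))-S(\sigma)\big]\in[0,\infty],$$

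with $S(\infty)=\infty$. Equivalently, it is the infimum of those $\eta$ for which $M_B(\varepsilon,\sigma)\le\exp^{[\eta]}(\sigma)$ for all large $\sigma$.

For $1<\lambda\le2$ and $a>0$, the *super-logarithmic divergence* is (1) with

$$B_{\lambda,a}(t)=-\int_0^t\lambda^{S(-a\log y)}\,dy,\qquad\text{so that}\quad\ell(s)=\lambda^{S(as)}. \tag{8}$$

**Lemma 1.** *Fix $p>0$ and $C>1$, and let $s\to\infty$.*

*(a) $S(s^p)-S(s)=O(1/\log\log s)$, and $C^{S(s)}$ is of smaller order than every iterated logarithm of $s$.*

*(b) The function $\ell$ in (8) satisfies $\ell(s)\sim\lambda^{S(s)}$, $\ell(p\log s)\sim\ell(s)/\lambda$ and $\ell(s^p)-\ell(s)\to0$.*

*(c) Its derivative $\ell'$ is positive and bounded on $\mathbb R$, and $\log\ell'$ is Lipschitz with constant $2a$.*

*Proof.* We have $S'(s)=e^s$ for $s\le0$, $S'=1$ on $[0,1]$, and $S'(s)=S'(\log s)/s$ for $s>0$. By induction $S'$ is continuous, $0<S'\le1$, and $S'(s)\le1/s$ for $s>0$. The first claim of (a) now follows from

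$$S(s^p)-S(s)=S(\log\log s+\log p)-S(\log\log s).$$

If $y$ is the $j$-fold logarithm of $s$, then $S(s)=j+S(y)\le j+3+\log\log y$ for large $s$. This gives the second claim.

By monotonicity, the first estimate in (a) persists when the arguments are multiplied by positive constants. Together with Abel's equation, this proves the first two claims of (b). It also gives $\ell(s^p)-\ell(s)=O(\ell(s)/\log\log s)$, which tends to zero by (a).

Finally, $\ell'(s)=a(\log\lambda)\ell(s)S'(as)$ is bounded by the estimates above. The piecewise derivative $\chi$ of $\log S'$ equals $1$, $0$ and $-1/s$ on $(-\infty,0)$, $(0,1)$ and $(1,e)$ respectively. Beyond $e$ it satisfies $\chi(s)=(\chi(\log s)-1)/s$. Thus $|\chi|\le1$ by induction, and $\log\ell'$ has Lipschitz constant at most $a(\log\lambda+1)\le2a$. □

By (6) we have $0\le c\le\sup\ell'$, so $B_{\lambda,a}$ is a generator in every dimension.

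*Remark 2.* By Lemma 1(a), $\exp^{[\eta]}(\sigma)$ outgrows every power of $\sigma$ when $\eta>0$. A positive order is therefore unaffected if the bias is divided by the true scale, or if $\Sigma$ replaces $\Sigma^{1/2}$ in the definition of size.

## IV. Results

We begin with a geometric observation. A normal density with a large parameter is either low everywhere, or far from most of the data in Mahalanobis distance. Put $\delta=1/(8d)$. Call a set *$\rho$-exceptional* if it is either $\{|x|>\rho/2\}$ or a slab of width $2\rho^{-\delta}$ between two parallel hyperplanes. Let $\Delta_G(\rho)$ be the supremum of $G(A)$ over such sets $A$.

**Lemma 2.** *If $\rho=\|\theta\|$ exceeds a constant depending only on $d$, then at least one of the following holds:*

*(i) $s_\theta\ge\frac14\log\rho$;*

*(ii) $r_\theta(x)\ge\rho^\delta$ outside some $\rho$-exceptional set.*

*Proof.* Let $\tau_1\le\dots\le\tau_d$ be the eigenvalues of $\Sigma^{1/2}$. If $\tau_1\le\rho^{-2\delta}$, then (ii) holds with the slab centered at $\mu$ and perpendicular to the corresponding eigenvector.

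Suppose that $\tau_1>\rho^{-2\delta}$. If $\tau_d\ge\rho^{1/2}$, then $s_\theta\ge(\frac12-2\delta(d-1))\log\rho$, which gives (i). Otherwise $|\mu|=\rho$, and $r_\theta(x)\ge\rho^{1/2}/2$ for $|x|\le\rho/2$, which gives (ii). □

**Theorem 1.** *Let $B=B_{\lambda,a}$ with $1<\lambda\le2$ and $a>0$. The following hold in the normal model of any dimension $d$.*

*(a) If $0<\varepsilon<1/2$, then $M_B(\varepsilon,\sigma)<\infty$ for all $\sigma$, and $\eta_B(\varepsilon)$ is at most the solution $\eta>0$ of*

$$(1-\varepsilon)\lambda^{-1-\eta}+\varepsilon=\min\{1/\lambda,\ 1-\varepsilon\}. \tag{9}$$

*(b) Suppose that no $d+1$ of the points $x_1,\dots,x_n$ lie on a hyperplane, and that $m<(n-d)/2$ of them are replaced arbitrarily. Then the empirical objective function attains its minimum, and its minimizers lie in a compact set that does not depend on the replacements.*

*(c) Under i.i.d. sampling from $F_{\theta_0}$, any measurable sequence of minimizers is consistent and asymptotically normal. Given $d$ and $q\in(0,1)$, for all sufficiently small $a$ the asymptotic covariance matrix is at most $q^{-1}\mathcal I(\theta_0)^{-1}$ for every $\theta_0$. Here $\mathcal I$ is the Fisher information.*

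*Proof.* All three parts use one inequality. Let $\|\theta_0\|\le\rho=\|\theta\|$ with $\rho$ large. For any point $z$,

$$r_{\theta_0}(z)\le\rho\,(|z-\mu|+2\rho)\le\rho^2(r_\theta(z)+2).$$

Put $y=\max\{\rho,-\log f_\theta(z)\}$. Then $r_\theta(z)^2\le2y+2d\log\rho$, and hence

$$-\log f_{\theta_0}(z)\le d+d\log\rho+\rho^4(2y+2d\log\rho+4)\le y^6.$$

Lemma 1(b) gives $\ell(y^6)\le\ell(y)+1$. Consequently

$$L_{\theta_0}(z)-L_\theta(z)\le\big(\ell(\rho)-L_\theta(z)\big)_++1\quad\text{for all }z. \tag{10}$$

This limits what an outlier can gain when the fit moves from $\theta_0$ to $\theta$, however remote the outlier is.

Let $P=(1-\varepsilon)G+\varepsilon Q$, where $G$ has finite second moments and $0\le\varepsilon<1$. In case (i) of Lemma 2,

$$L_\theta\ge\ell(\tfrac14\log\rho)=(\lambda^{-1}+o(1))\ell(\rho)$$

everywhere. The right side of (10) is then at most $(1-\lambda^{-1}+o(1))\ell(\rho)$.

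In case (ii), outside the exceptional set we have $-\log f_\theta\ge\frac12\rho^{2\delta}-d\log\rho\ge\rho^\delta$, and so $L_\theta\ge\ell(\rho)-o(1)$. Moreover $L_\theta>0$ everywhere, so the right side of (10) is at most $\ell(\rho)+1$.

We integrate the lower bounds for $L_\theta$ against $G$ and (10) against $Q$. Since $c$ is bounded, both cases give

$$\begin{aligned}H(P,\theta)-H(P,\theta_0)\ge{}&\Big[\min\big\{\lambda^{-1},(1-\varepsilon)(1-\Delta_G(\rho))\big\}-\varepsilon-o(1)\Big]\ell(\rho)\\&-(1-\varepsilon)\int L_{\theta_0}\,dG.\end{aligned} \tag{11}$$

The term $o(1)$ tends to zero as $\rho\to\infty$, uniformly in $\theta,\theta_0,G$ and $Q$. Also, $H(P,\cdot)$ is continuous because $\ell$ is Lipschitz. If the right side of (11) is positive for all $\rho\ge M$, it follows that minimizers exist and have size at most $M$.

(a) Take $G=F_{\theta_0}$ with $\|\theta_0\|\le\sigma$. One-dimensional projections of $G$ have density at most $\sigma/\sqrt{2\pi}$, and $E_G|X|^2\le(d+1)\sigma^2$. Hence

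$$\Delta_G(\rho)\le\sigma\rho^{-\delta}+4(d+1)\sigma^2\rho^{-2},\qquad\int L_{\theta_0}\,dG\le\ell(d+d\log\sigma)+\tfrac d2\sup\ell'. \tag{12}$$

For fixed $\sigma$, the bracket in (11) tends to $\min\{\lambda^{-1},1-\varepsilon\}-\varepsilon>0$. Since $\ell$ is unbounded, $M_B(\varepsilon,\sigma)$ is finite.

The left side of (9) exceeds $1/\lambda$ at $\eta=0$ and decreases to $\varepsilon$, so (9) has a unique solution $\eta>0$. Fix $\eta'>\eta$, let $\sigma\to\infty$, and consider any $\rho\ge\exp^{[\eta']}(\sigma)$. By (12), Remark 2 and Lemma 1(b), uniformly in such $\rho$,

$$\Delta_G(\rho)\to0,\qquad\int L_{\theta_0}\,dG\le(\lambda^{-1-\eta'}+o(1))\ell(\rho).$$

By (9), the right side of (11) is eventually positive. Thus $\eta_B(\varepsilon)\le\eta'$ for every $\eta'>\eta$.

(b) Take $\theta_0=(0,I_d)$ and $\varepsilon=m/n$, and let $G$ be the empirical distribution of the retained points. There are finitely many possible $G$. Every simplex formed by $d+1$ of the original points has positive width, so $\Delta_G(\rho)\le d/(n-m)$ for large $\rho$. The bracket in (11) is then at least

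$$\min\Big\{\frac12-\frac mn,\ \frac{n-2m-d}n\Big\}-o(1),$$

which has a positive limit. This proves (b).

(c) Apply (11) with $\varepsilon=0$ and $G$ the empirical distribution. The strong law and the Glivenko–Cantelli theorem for slabs show that, almost surely, the minimizers eventually lie in a fixed compact set. The objective function converges uniformly on this set, and its limit is uniquely minimized at $\theta_0$. This proves consistency.

We use Theorem 5.23 of van der Vaart (1998). It assumes that the criterion for one observation is differentiable at $\theta_0$ and locally Lipschitz in $\theta$ with a square-integrable constant. It also assumes that the expected criterion has a second-order expansion at its minimizer $\theta_0$ with nonsingular matrix $J$. Consistent minimizers are then asymptotically normal with covariance $J^{-1}KJ^{-1}$, where $K$ is the covariance of the gradient.

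The conditions on the criterion hold because $\ell'$ is bounded and continuous. Let $u_\theta$ be the likelihood score and $w_\theta=\ell'(-\log f_\theta)$. Dominated convergence gives

$$\nabla_\theta H(F_{\theta_0},\theta)=\int w_\theta u_\theta(f_\theta-f_{\theta_0})\,dx=J(\theta-\theta_0)+o(|\theta-\theta_0|).$$

The theorem thus applies with $J=E[wuu^T]$, which is positive definite, and $K=\operatorname{Cov}(wu)$, all evaluated at $\theta_0$.

The matrix $J^{-1}KJ^{-1}$ is unchanged if $w$ is replaced by $\omega=w/\ell'(s_{\theta_0})$. With $W=r_{\theta_0}(X)^2/2$, Lemma 1(c) gives $|\omega-1|\le e^{2aW}-1$. The standardized score $\tilde u=\mathcal I(\theta_0)^{-1/2}u$ has mean zero and identity covariance, and $|\tilde u|^2=2W^2+d/2$. The law of $W$ does not depend on $\theta_0$. By dominated convergence, $E[\omega\tilde u\tilde u^T]$ and $\operatorname{Cov}(\omega\tilde u)$ therefore tend to the identity as $a\to0$, uniformly in $\theta_0$. This proves the last claim. □

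Part (b) gives a finite sample breakdown point of at least $\lfloor(n-d+1)/2\rfloor/n$. This is the largest value available to affine equivariant covariance estimators (Davies, 1987), although our estimator is not equivariant under changes of scale.

The lower bound has to cover irregular generators, whose slopes may alternate between near jumps and nearly flat stretches. The next lemma handles this. It is in the spirit of the passage from positive solutions of delay equations to characteristic roots (Győri and Ladas, 1991). The slowly changing weight in its proof resembles the device of Patterson (1976).

**Lemma 3.** *Let $\phi:\mathbb R\to(0,\infty)$ be nondecreasing, with $\gamma=\limsup_{x\to\infty}x^{-1}\log\phi(x)<\infty$. Let $\nu$ be a finite signed measure on $(-\infty,b]$ for some $b<\infty$, and put*

$$R(x)=\frac1{\phi(x)}\int\phi(x+t)\,d\nu(t).$$

*If $\limsup_{x\to\infty}R(x)\le0$, then $\int e^{\gamma t}d\nu(t)\le0$.*

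*Proof.* Note that $\gamma\ge0$. For $j\ge1$ and a number $N_j>j$ to be chosen, put

$$p_j(x)=e^{-\gamma x-|x-N_j|/j},\qquad Z_j(t)=\int_0^\infty p_j(x)\phi(x+t)\,dx<\infty.$$

There are arbitrarily large $N_j$ with $\phi(N_j)\ge e^{(\gamma-1/(2j))N_j}$. For these, integration over $[N_j,N_j+1]$ gives $Z_j(0)\ge e^{-\gamma-1-N_j/(2j)}$. On the other hand, $\int_{-j}^jp_j\phi\le C_je^{-N_j/j}$, where $C_j$ does not depend on $N_j$. We may therefore choose $N_j$ so that

$$\int_{-j}^jp_j\phi\le Z_j(0)/j. \tag{13}$$

Now $Z_j(t)=\int_t^\infty p_j(x-t)\phi(x)\,dx$, and $p_j(x-t)/p_j(x)$ lies between $e^{\gamma t-|t|/j}$ and $e^{\gamma t+|t|/j}$. With (13), this shows that $Z_j(t)/Z_j(0)\to e^{\gamma t}$ for each $t$. These ratios are nondecreasing in $t$, and so are uniformly bounded for $t\le b$.

Let $\pi_j$ be the probability measure on $[0,\infty)$ with density $p_j\phi/Z_j(0)$. Fubini's theorem and dominated convergence give

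$$\int R\,d\pi_j=\int\frac{Z_j(t)}{Z_j(0)}\,d\nu(t)\longrightarrow\int e^{\gamma t}d\nu(t).$$

The function $R$ is locally bounded with $\limsup R\le0$, and $\pi_j[0,j]\le1/j$. Hence the limit is at most zero. □

**Theorem 2.** *Let $B$ be any generator and let $0<\varepsilon<1$. Suppose that $M_B(\varepsilon,\sigma)<\infty$ for all $\sigma$ in the $d$-variate normal model.*

*(a) If $B'(0+)$ is finite, then $\varepsilon\le\beta_d$.*

*(b) If $B'(0+)=-\infty$, then $\varepsilon\le1/2$, and $|B'(t)|\le C^{S(1/t)}$ for some $C$ and all small $t$. In particular, $B'(t)$ diverges more slowly than every iterated logarithm of $1/t$.*

*(c) If $B'(0+)=-\infty$ and $\varepsilon<1/2$, then $\eta_B(\varepsilon)\ge\eta^*(\varepsilon)$.*

*Proof.* Take any $M\ge M_B(\varepsilon,\sigma)$ that also exceeds a sufficiently large constant depending only on $d$ and $\varepsilon$. Recall that $M\ge\sigma$. Let

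$$P=(1-\varepsilon)N_d(0,\sigma^2I_d)+\varepsilon\,\delta_z,\qquad|z|=M^2,$$

where $\delta_z$ is the point mass at $z$. If $\|\theta\|\le M$, then $-\log f_\theta(z)\ge\frac12(M-1)^2-d\log M\ge M$. Some such $\theta$ is a global minimizer. By (7) and $c\ge0$, it follows that

$$(1-\varepsilon)\ell(\log\sigma)+\varepsilon\ell(M)\le H(P,\theta')\quad\text{for every }\theta'. \tag{14}$$

We apply (14) to fits centered at the outlier. A wide fit covers the good data as well, and a narrow one abandons them.

(a) Here $\ell$ is bounded above, and we normalize it so that $\ell(\infty)=0$. Given $s$, take $\theta'$ with mean $z$ and $s_{\theta'}=s$. Then $H(P,\theta')\le\varepsilon\ell(s)+c(s)$. The left side of (14) tends to zero as $\sigma\to\infty$, so $\varepsilon\ell(s)+c(s)\ge0$ for every $s$. In terms of the positive increasing function $\phi(x)=-\ell(-x)$, this reads

$$\varepsilon\phi(x)\le c(-x)=E\big[\phi(x-W)-\phi(x-U)\big].$$

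Choose $b>0$ with $k\le\varepsilon/2$ on $[0,b]$. Since $k\le1$, (6) gives $c(-x)\le\frac\varepsilon2\phi(x)+\phi(x-b)$. Thus $\phi(x)\le(2/\varepsilon)\phi(x-b)$, and the exponent $\gamma$ of $\phi$ is finite. Lemma 3 yields

$$\varepsilon\le Ee^{-\gamma W}-Ee^{-\gamma U}=\gamma(1+\gamma)^{-1-d/2}\le\beta_d.$$

(b) Now $\ell(\infty)=\infty$, and we normalize so that $\ell(0)=1$. Write $X$ for an uncontaminated observation, so that $|X|^2=2\sigma^2W$.

First take the wide fit $\theta'=(z,M^6I_d)$, for which $s_{\theta'}\le4d\log M$. Put $Y=r_{\theta'}^2/2$, and let $t_\varepsilon$ be the $\varepsilon$-quantile of $W$. At the outlier $Y=0$. At $X$,

$$\sqrt Y\le\frac{\sqrt W}{M^2}+\frac1M\le\max\{\sqrt W,\sqrt{t_\varepsilon}\}.$$

These two facts give $P(Y>t)\le\Pr(W>t)$, for $0\le t<t_\varepsilon$ and for $t\ge t_\varepsilon$ respectively. By (5) and (6), $H(P,\theta')\le\bar\ell(s_{\theta'})$. Hence

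$$(1-\varepsilon)\ell(\log\sigma)+\varepsilon\ell(M)\le\bar\ell(4d\log M). \tag{15}$$

For $s\ge0$ we have $k(t-s)\le e^sk(t)$, and so $\bar\ell(s)\le e^s\bar\ell(0)$. With $\sigma=1$, (15) then gives $\varepsilon\ell(M)\le\bar\ell(0)M^{4d}$ for all large $M$. Thus $\ell$ grows at most polynomially, and $E\ell(2U)$ and $E\ell(W^5)$ are finite. Since $s+U\le\max\{2s,2U\}$, we also have $\bar\ell(s)\le\ell(2s)+E\ell(2U)$ for $s\ge0$.

Next take the narrow fit $\theta'=(z,I_d)$. Here

$$-\log f_{\theta'}(X)\le d+M^4+2M^2W\le\max\{M,W\}^5,$$

while $L_{\theta'}(z)$ and $c(s_{\theta'})$ are constants. Combining the two fits, we obtain

$$(1-\varepsilon)\ell(\log\sigma)+\varepsilon\ell(M)\le\min\big\{\ell(8d\log M),\ (1-\varepsilon)\ell(M^5)\big\}+C_0, \tag{16}$$

where $C_0$ depends on neither $\sigma$ nor $M$.

The super-logarithm turns (16) into an inequality between translates. Define $\phi(S(s))=\ell(s)$ for $s\ge0$, and $\phi(x)=1$ for $x\le1$. Put $x=S(M)$. By Lemma 1(a), $S(8d\log M)=x-1+o(1)$ and $S(M^5)=x+o(1)$. Thus, for each $\kappa\in(0,1)$ and all large $x$,

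$$(1-\varepsilon)\ell(\log\sigma)+\varepsilon\phi(x)\le\min\big\{\phi(x-1+\kappa),\ (1-\varepsilon)\phi(x+\kappa)\big\}+C_0 \tag{17}$$

holds for every $\sigma$ with $M_B(\varepsilon,\sigma)\le S^{-1}(x)$.

Take $\sigma=1$. With $\kappa=1/2$, the first bound in (17) gives $\varepsilon\phi(x)\le\phi(x-\frac12)+C_0$. The exponent $\gamma$ of $\phi$ is therefore finite, which is the asserted bound on $B'$. Since $\phi(x)\to\infty$, we have $C_0/\phi(x)\to0$, and Lemma 3 applies to the second bound. It gives $\varepsilon\le(1-\varepsilon)e^{\gamma\kappa}$. Letting $\kappa\to0$ proves $\varepsilon\le1/2$.

(c) We may assume that $\eta_B(\varepsilon)$ is finite. Fix $\eta>\eta_B(\varepsilon)$. For large $x$ we may use (17) with $\sigma=S^{-1}(x-\eta)$, for which $\ell(\log\sigma)=\phi(x-1-\eta)$. Apply Lemma 3 to each of the two bounds. The exponent $\gamma$ is the same for both and does not depend on $\kappa$. Writing $\lambda=e^\gamma$ and letting $\kappa\to0$, we get

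$$(1-\varepsilon)\lambda^{-1-\eta}+\varepsilon\le\min\{1/\lambda,\ 1-\varepsilon\}. \tag{18}$$

Put $t_1=\lambda^{-1-\eta}$ and $t_0=(1-2\varepsilon)/(1-\varepsilon)$. The second bound in (18) says that $t_1\le t_0<1$. The first says that the concave function

$$t\mapsto t^{1/(1+\eta)}-(1-\varepsilon)t-\varepsilon$$

is nonnegative at $t_1$. It vanishes at 1, so it is nonnegative at $t_0$. This means that $t_0^{1/(1+\eta)}\ge1-\varepsilon$, or $(1-\varepsilon)^{2+\eta}\le1-2\varepsilon$. Hence $\eta\ge\eta^*(\varepsilon)$. Letting $\eta$ decrease to $\eta_B(\varepsilon)$ completes the proof. □

Condition (18), derived for an arbitrary generator, matches equation (9) for our construction. This gives the final result.

**Theorem 3.** *In the $d$-variate normal model, with the minimum taken over all generators,*

$$\min_B\eta_B(\varepsilon)=\begin{cases}0,&0<\varepsilon<\beta_d,\\[4pt]\dfrac{\log(1-2\varepsilon)}{\log(1-\varepsilon)}-2,&\beta_d<\varepsilon<\frac12.\end{cases}$$

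*In the first range the DPD with $\alpha=2/d$ has $M_B(\varepsilon,\sigma)=O(\sigma)$. In the second range the minimum is attained by $B_{\lambda,a}$ with $\lambda=1/(1-\varepsilon)$ and any $a>0$.*

*Proof.* Let $\beta_d<\varepsilon<1/2$. If $\eta_B(\varepsilon)$ is finite, then $M_B(\varepsilon,\sigma)$ is finite for all $\sigma$, since it is nondecreasing in $\sigma$. Theorem 2(a) forces $B'(0+)=-\infty$, and Theorem 2(c) gives the lower bound. For $\lambda=1/(1-\varepsilon)\in(1,2)$, equation (9) becomes $(1-\varepsilon)^{2+\eta}=1-2\varepsilon$. Its solution is $\eta^*(\varepsilon)$, so Theorem 1(a) shows that the bound is attained.

Now let $\varepsilon<\beta_d$, and take $B(t)=t^{1+\alpha}/(1+\alpha)$ with $\alpha=2/d$. By (5) and (6),

$$H(P,\theta)=e^{-\alpha s_\theta}\Big(\beta_d-\int e^{-\alpha r_\theta^2/2}\,dP\Big).$$

Suppose first that $\theta_0=(0,I_d)$. Since $1-\varepsilon>\beta_d$, a sufficiently wide fit $(0,\tau^2I_d)$ makes $H\le-h$ for some $h>0$ that does not depend on $Q$. Now let $\rho=\|\theta\|$ be large. In case (i) of Lemma 2, $H\ge-\rho^{-\alpha/4}>-h$. In case (ii), the integral is at most $\varepsilon+o(1)<\beta_d$, so $H>0$. Minimizers therefore exist and have size at most some $M_0$ that does not depend on $Q$.

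An affine change of variables multiplies $H$ by a positive constant, so this estimator is affine equivariant. It follows that $M_B(\varepsilon,\sigma)\le(1+M_0)\sigma$. □

Theorems 1 and 2 show that the highest breakdown point in the class is exactly 1/2 in every dimension. Theorem 3 gives the cost of exceeding $\beta_d$, and Table I lists some values. We end with three remarks.

TABLE I
LEAST POSSIBLE ORDER OF THE MAXIMUM BIAS

| Contamination $\varepsilon$ | 0.10 | 0.20 | 0.30 | 0.40 | 0.45 | 0.49 |
|---|---|---|---|---|---|---|
| Order $\eta^*(\varepsilon)$ | 0.118 | 0.289 | 0.569 | 1.151 | 1.852 | 3.810 |
| Applies for | $d\ge7$ | $d\ge3$ | $d\ge2$ | all $d$ | all $d$ | all $d$ |

*Remark 3.* The order $\eta^*(\varepsilon)$ equals 1 at $\varepsilon=(3-\sqrt5)/2$ and tends to infinity as $\varepsilon\to1/2$. With 40% contamination, no generator keeps the maximum bias below $e^\sigma$ for all large $\sigma$, even when $d=1$. In contrast, an affine equivariant functional with breakdown point 1/2, such as a suitably tuned S-estimator, has maximum bias $O(\sigma)$ for every $\varepsilon<1/2$. The cost is therefore due to the form (2). Theorem 1 identifies the limit of this form and is not a recommendation for practice.

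*Remark 4.* Fractional iterates are not unique, but the value $\eta^*(\varepsilon)$ does not depend on our choice. Any other strictly increasing, continuously differentiable solution of Abel's equation has the form $S+\psi(S)$, where $\psi$ is continuously differentiable with period one. It satisfies parts (a) and (b) of Lemma 1 and gives a bounded $\ell'$. The proof of Theorem 3 needs nothing more, so the theorem holds when this solution is used to define both the order and the generator.

*Remark 5.* The results concern global minimizers over the unrestricted normal family. They do not cover a selected local root of the estimating equation, or a generator rescaled by a preliminary estimate of scale. We have not treated the boundary case $\varepsilon=\beta_d$.
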